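\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\one}{\mathbf 1}
\newcommand{\proj}{\boldsymbol{\Pi}_\perp}
\newcommand{\calS}{\mathcal S}
\newcommand{\calA}{\mathcal A}
\newcommand{\calH}{\mathcal H}
\newcommand{\calG}{\mathcal G}
\newcommand{\class}{\mathfrak M(n,\gamma,\rho)}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\jsr}{jsr}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{Worst-Case Complexity of Deflated Q-Value Iteration\\
and Limits of Its Preset Accelerations}
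\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how far Lee's convergence guarantee for deflated Q-value
iteration (Q-VI) can be improved in the worst case. Consider Markov decision
processes with $n\ge3$ states, discount factor $\gamma<1$, and projected joint
spectral radius (JSR) at most $\rho\in(0,\gamma)$. Up to absolute constants and
rounding, the number of iterations that deflated Q-VI needs on this class to
reduce the span of the error by a factor $\delta\le1/4$ is
\[
\min\left\{\frac{\ln(1/\delta)}{\ln(1/\gamma)},\
n+\frac{n+\ln(1/\delta)}{\ln(1/\rho)}\right\}.
\]
We prove a lower bound of the same order for every method that forms affine
combinations of past iterates and Bellman backups with preset coefficients, even
if it makes arbitrary corrections in an invariant subspace of dimension $r$
containing the all-ones vector, provided that
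$\lfloor n/r\rfloor\ge\max\{3,\ln(1/(1-\rho))\}$. The upper bound comes from a
comparison theorem: in any $m$-dimensional normed space, switched products are at
most $18^m$ times as large as the powers of a Jordan block with the same norm
and JSR. The proof also shows that the best constant in Bochi's inequality for
products of $m$ matrices lies between $m$ and $26m$.
\end{abstract}

\section{Introduction}

Q-value iteration (Q-VI) solves a finite discounted Markov decision process
(MDP) by applying the Bellman optimality operator $F$ repeatedly. Each step
multiplies the sup-norm error by at most the discount factor $\gamma$, and an
error along the all-ones vector $\one$ attains this factor. Deflated Q-VI
removes that component through the update
\begin{equation}\label{eq:deflated}
Q_{k+1}=F(Q_k)+\frac{\gamma}{1-\gamma}\,d^\top\bigl(F(Q_k)-Q_k\bigr)\one,
\end{equation}
where $d$ is a fixed state-action distribution.

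Lee~\cite{lee-deflated} analyzed this update as a switching system. He showed
that its joint spectral radius (JSR) equals the projected JSR
$\bar\rho\le\gamma$ of the policy matrices. For uniform $d$ and
$0<\varepsilon<1-\bar\rho$, he deduced that
\begin{equation}\label{eq:lee}
\|Q_k-Q^\star\|_2\le C\,(\bar\rho+\varepsilon)^{k-1}
\|\proj(Q_0-Q^\star)\|_2,\qquad k\ge1,
\end{equation}
where $\proj$ is the orthogonal projection onto $\Span(\one)^\perp$. His
estimate of $C$ involves an unquantified time after which switched products
follow their asymptotic rate. It therefore leaves open how many iterations a
given value of $\bar\rho$ guarantees, and whether a modified iteration could do
better with the same information.

In this paper, we study both questions on the class of $n$-state MDPs with
$\bar\rho\le\rho$, where $n\ge3$ and $0<\rho<\gamma$. The task is to reduce the
span of the error by a factor $\delta\le1/4$, and the answers are expressed
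through
\begin{equation}\label{eq:T}
T:=\min\left\{\frac{L}{\ln(1/\gamma)},\ n+\frac{n+L}{\ln(1/\rho)}\right\},
\qquad L:=\ln\frac1\delta .
\end{equation}
The contributions are the following.
\begin{enumerate}[(1)]
\item We prove that every preset method of rank $r$
(Definition~\ref{def:preset}) needs $\Omega(T)$ iterations when
$\lfloor n/r\rfloor\ge\max\{3,\ln(1/(1-\rho))\}$
(Theorem~\ref{thm:lower}). These methods include relaxation, momentum, and
anchoring with schedules fixed in advance, combined with any correction in an
$r$-dimensional invariant subspace containing $\one$. The bound can exceed the
number of states by an exponential factor.

\item We prove that deflated Q-VI needs between $T/7$ and $\lceil8T\rceil$
iterations in the worst case, whatever the number of actions
(Theorem~\ref{thm:complexity}). Under the condition in (1), it is thus optimal
among preset methods up to an absolute constant. For
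$0<\varepsilon\le\gamma-\rho$, we also show that the best constant
in~\eqref{eq:lee} on the class, with $\rho$ in place of $\bar\rho$, is
$(\Theta(1)(\gamma-\rho)/\varepsilon)^{n-2}$ up to explicit polynomial factors
(Theorem~\ref{thm:constant}).

\item The upper bounds follow from a comparison of an arbitrary bounded
switching family with one Jordan block (Theorem~\ref{thm:comparison}). It holds
in every norm and loses a factor of at most $18$ per dimension. As by-products,
we find the order of the best constant in Bochi's product inequality, and we
obtain a H\"older estimate for the JSR with an absolute constant
(Corollary~\ref{cor:jsr}).
\end{enumerate}

\section{Related Work}

Rank-one corrections of value iteration were studied by
Bertsekas~\cite{bertsekas} and Kolarijani et al.~\cite{kolarijani}, and
corrections along larger invariant subspaces in~\cite{ddvi}. The projected
switching model is due to Lee~\cite{lee-beyond,lee-deflated}.

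Goyal and Grand-Cl\'ement~\cite{goyal} and Lee and Ryu~\cite{anchoring} proved
lower bounds for accelerated value iteration. Their bounds allow adaptive
coefficients, but they apply only while the iteration count is below the number
of states. Our bound requires preset coefficients and reaches order
$n/(1-\rho)$; one step of its proof, for $\rho<1/2$, is their chain argument.
Reducing a preset method to a polynomial and estimating it by a conformal map is
classical for semi-iterative methods~\cite{env}. Arjevani and
Shamir~\cite{arjevani} used polynomials to obtain lower bounds beyond the
dimension in convex optimization. We also use the known fact that circulant
stochastic matrices realize every point of a regular polygon as an
eigenvalue~\cite{perfect}.

The birth chain used below is a standard example. Jerison~\cite{jerison} showed
that it bounds the mixing of reversible chains with nonnegative eigenvalues and
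a given spectral gap. His bound for general chains has an extra logarithm of the
relaxation time. Szehr, Reeb, and Wolf~\cite{szehr} gave spectral bounds for the
powers of a single power-bounded map. These results do not cover products that
change with the policy.

For switching families in dimension $m$, Bochi~\cite[Theorem~A]{bochi} bounded
products of length $m$ in terms of the JSR, with a constant that grows
superexponentially in $m$. Epperlein and Wirth~\cite{epperlein} conjectured a
uniform product bound with polynomial factor $k^{m-1}$, and local H\"older
continuity of the JSR with exponent $1/m$. Both are proved by Colbrook and
Stepaniants~\cite[Theorems~2.1 and~2.3]{colbrook}, so these exponents are not new
here. Our concern is the dependence on the dimension, which the conjectures
leave free: a factor $m^{cm}$ in place of $18^m$ would cost a factor $\ln n$ in
the iteration count. Like Bochi, we compare the given norm with a Rota--Strang
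norm~\cite{rota}. We do so through Peetre's $K$-functional~\cite{bergh}, which
avoids the losses caused by choosing coordinates.

\section{Preliminaries}

\subsection{Notation}

The span of a real vector is $\spn(x):=\max_ix_i-\min_ix_i$. It is a norm on the
quotient by $\Span(\one)$, and multiplication by a row-stochastic matrix does not
increase it. Moreover, $\spn(x)\le\sqrt2\|\proj x\|_2\le\sqrt2\|x\|_2$. The JSR
of a nonempty bounded family of linear maps is
\[
\jsr(\calH):=\lim_{k\to\infty}\sup_{A_1,\ldots,A_k\in\calH}
\|A_k\cdots A_1\|^{1/k}.
\]
Empty products are the identity, $0^0=1$, and terms containing $\binom kj$ with
$j>k$ are omitted. For $0\le\rho\le\gamma$, define
\[
b_m(k):=\sum_{j=0}^{m-1}\binom kj(\gamma-\rho)^j\rho^{k-j}.
\]
This is the induced sup norm of the $k$th power of the $m\times m$ Jordan block
with diagonal $\rho$ and superdiagonal $\gamma-\rho$.

\subsection{Finite discounted Markov decision process}

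An MDP has states $\calS=\{1,\ldots,n\}$, a finite action set $\calA$, a reward
vector $R\in\R^{n|\calA|}$, a row-stochastic transition matrix
$P\in\R^{n|\calA|\times n}$, and a discount factor $\gamma\in(0,1)$. The operator
\[
F(Q)(s,a):=R(s,a)+\gamma\sum_{s'}P(s'\mid s,a)\max_{a'}Q(s',a')
\]
has a unique fixed point $Q^\star$ and satisfies
$F(Q+c\one)=F(Q)+\gamma c\one$. We write $e_k:=Q_k-Q^\star$. For a stochastic
policy $\mu$, let
\[
(\Pi^\mu Q)(s):=\sum_a\mu(a\mid s)Q(s,a),\qquad
A_\mu:=\gamma P\Pi^\mu,\qquad B_\mu:=\gamma\Pi^\mu P.
\]

\subsection{Projected switching system}

Since $A_\mu\one=\gamma\one$, each $A_\mu$ induces a map on the quotient by
$\Span(\one)$. The projected JSR $\bar\rho$ is the JSR of these maps. We use two
facts from~\cite{lee-deflated}. First, $\bar\rho$ is the same for deterministic
and for stochastic policies. Second, for each $Q$ there is a stochastic policy
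$\mu$ with $F(Q)-Q^\star=A_\mu(Q-Q^\star)$. Hence the
iterates~\eqref{eq:deflated} satisfy
\begin{equation}\label{eq:switching}
e_{k+1}\in A_{\mu_k}e_k+\Span(\one)
\end{equation}
for suitable policies $\mu_k$. All results below hold for every distribution
$d$. The following lemma removes the number of actions from the dimension of the
problem. Its proof, like the later ones, is in the appendix.

\begin{lemma}[State-space reduction]\label{lem:state}
On $\R^n/\Span(\one)$ with the span norm, the maps $B_\mu$ have norm at most
$\gamma$ and JSR $\bar\rho$. For $k\ge1$, deflated Q-VI satisfies
\[
\spn(e_k)\le\gamma\|B_{\mu_{k-1}}\cdots B_{\mu_1}\|\spn(e_0),
\qquad
\|e_k\|_\infty\le\frac{\gamma}{1-\gamma}\spn(e_{k-1}).
\]
\end{lemma}

Let $\class$ be the class of $n$-state MDPs with discount factor $\gamma$ and
$\bar\rho\le\rho$. A method \emph{attains accuracy $\delta$ at step $k$} if
\begin{equation}\label{eq:accuracy}
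\spn(e_k)\le\delta\spn(e_0)
\quad\text{for every MDP in $\class$ and every $Q_0$.}
\end{equation}
Let $N_{\rm def}$ be the least such $k$ for deflated Q-VI. Lower bounds on the
span transfer to the full error because $\|e_k\|_\infty\ge\spn(e_k)/2$. Upper
bounds transfer by Lemma~\ref{lem:state}, at the cost of one step and a factor
$\gamma/(1-\gamma)$.

\section{A slow instance for deflated Q-VI}

For $0\le\sigma<\gamma$, the \emph{birth chain with parameter $\sigma$} has one
action, zero rewards, an absorbing state $n$, and
\[
P(s\mid s)=\sigma/\gamma,\qquad P(s+1\mid s)=1-\sigma/\gamma,\qquad s<n.
\]
On the invariant subspace $\{x:x(n)=0\}$, which represents the quotient by
$\Span(\one)$, we have
\begin{equation}\label{eq:birth}
\gamma P=\sigma I+(\gamma-\sigma)U,
\end{equation}
where $(Ux)(s)=x(s+1)$ for $s<n$ and $(Ux)(n)=0$. Since $U$ is nilpotent, the
projected JSR is $\sigma$. Duplicating the action does not change $B_\mu$, so it
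does not change the projected JSR.

\begin{proposition}[Error on the birth chain]\label{prop:birth}
Let $n\ge3$ and $0<\rho<\gamma<1$. On the birth chain with parameter $\rho$, let
$Q_0$ be the indicator of $\{1,\ldots,n-1\}$. Then deflated Q-VI satisfies
$\spn(e_k)=b_{n-1}(k)$ for all $k\ge0$. Consequently, $N_{\rm def}\ge T/7$ for
$0<\delta\le1/4$.
\end{proposition}

Thus the error follows the classical rate $\gamma$ for order $n/(1-\rho/\gamma)$
steps before the projected rate takes effect.

\section{Lower bound for preset accelerations}

The birth chain alone does not obstruct acceleration. The over-relaxed step
$Q\mapsto Q+(F(Q)-Q)/(1-\rho)$ eliminates its span error in $n-1$ iterations. We
show that such a gain must be paid for on another member of the class.

\begin{definition}[Preset method of rank $r$]\label{def:preset}
A preset method of rank $r$ generates
\[
Q_{k+1}=\sum_{j=0}^k\bigl(g_{kj}Q_j+h_{kj}F(Q_j)\bigr)+w_k,
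\qquad \sum_{j=0}^k(g_{kj}+h_{kj})=1,\qquad w_k\in W.
\]
The real coefficients $g_{kj},h_{kj}$ may depend on $n,\gamma,\rho,r,\delta$, but
not otherwise on the MDP or the iterates. The subspace $W$ has dimension at most
$r$, contains $\one$, and is invariant under every $A_\mu$. It may depend on the
MDP, but not on $Q_0$. The vectors $w_k\in W$ are arbitrary and may even depend
on $Q^\star$.
\end{definition}

Deflated Q-VI is preset with $W=\Span(\one)$, and it remains so if $d$ is chosen
adaptively. Let $N_r$ be the least step at which some preset method of rank $r$
attains accuracy $\delta$.

On one-action MDPs, a preset method acts through a polynomial $p$ with $p(1)=1$.
Cyclic chains force $p$ to be small on a regular polygon with a vertex at $\rho$.
The birth chain forces a Taylor polynomial of $p$ at $\rho$ to be small at $1$.
The next lemma is used to show that these requirements conflict unless the
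degree is large.

\begin{lemma}[Growth outside a regular polygon]\label{lem:polygon}
Let $q\ge3$, and let $\calG_q$ be the convex hull of the $q$th roots of unity. If
a polynomial $f$ of degree at most $k$ satisfies $|f|\le\delta$ on $\calG_q$,
then
\[
|f(z)|\le\delta\exp\Bigl(k\bigl(4\dist(z,\calG_q)\bigr)^{q/(q+2)}\Bigr),
\qquad z\in\C.
\]
\end{lemma}

\begin{theorem}[Lower bound for preset methods]\label{thm:lower}
Let $0<\rho<\gamma<1$, $0<\delta\le1/4$, $r\ge1$, and
$q:=\lfloor n/r\rfloor\ge3$. Then
\[
N_r\ge\frac{(1-\rho)^{2/q}}{176}\,T.
\]
This holds even if~\eqref{eq:accuracy} is required only for one-action MDPs.
\end{theorem}

Some restriction on the method is necessary. Evaluating $F$ at zero and at the
$n$ state indicators reveals $R$ and $P$, so an unrestricted algorithm needs only
$n+1$ evaluations.

\section{Comparison of switching systems with a Jordan block}

To match Theorem~\ref{thm:lower}, we must show that policy switching cannot
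prolong the transient much beyond that of the birth chain. Let $\|\cdot\|$ and
$\|\cdot\|_*$ be two norms on a real or complex space $X$. Their $K$-functional
is the family of norms
\[
K_t(x):=\min_{x=u+v}\bigl(\|u\|+t\|v\|_*\bigr),\qquad t>0.
\]
A minimizing decomposition is called an \emph{optimal splitting at $t$}. The
main step is that at most $\dim X$ scales $t$ are needed, however different the
two norms are.

\begin{lemma}[Selection of scales]\label{lem:scales}
Suppose that $\dim X=m\ge1$ and $\|\cdot\|\le\|\cdot\|_*$. There are
$1\le\ell\le m$ and positive numbers $t_1,\ldots,t_\ell$ with $t_{i+1}\ge9t_i$
such that the functions
\[
\nu_0:=0,\qquad \nu_i:=\max_{1\le j\le i}9^{1-j}K_{t_j}
\]
have the following properties.
\begin{enumerate}[(i)]
\item $\nu_i(x)\le\|x\|\le9^\ell\nu_\ell(x)$ for all $x$ and $i\le\ell$.
\item For $1\le i\le\ell$, every $x$ has an optimal splitting $x=u+v$ at $t_i$
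with $\|u\|\le2\cdot9^{i-1}\nu_{i-1}(x)$.
\end{enumerate}
\end{lemma}

When $\|\cdot\|_*$ is a Rota--Strang norm, the $\nu_i$ obey a bidiagonal
recursion along every switched trajectory. No common invariant subspace is
needed.

\begin{theorem}[Jordan-block comparison]\label{thm:comparison}
Let $\calH$ be a nonempty family of linear maps on a real or complex normed space
of dimension $m\ge1$. Suppose that $\|A\|\le\gamma$ for all $A\in\calH$ and
$\jsr(\calH)\le\rho\le\gamma$, where $\gamma>0$ is arbitrary. Then, for all
$k\ge0$ and $A_i\in\calH$,
\begin{align}
\|A_k\cdots A_1\|&\le9^m\sum_{j=0}^{m-1}\binom kj
\bigl(2(\gamma-\rho)\bigr)^j\rho^{k-j}\le18^m\,b_m(k),\label{eq:long}\\
\|A_m\cdots A_1\|&\le(\gamma+18\rho)^m-\gamma^m.\label{eq:short}
\end{align}
In particular, if $\varepsilon>0$ and
$M\ge\max\{1,2(\gamma-\rho)/\varepsilon\}$, then
\begin{equation}\label{eq:geometric}
\|A_k\cdots A_1\|\le9^mM^{m-1}(\rho+\varepsilon)^k.
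\end{equation}
\end{theorem}

The theorem has two consequences that do not involve MDPs.

\begin{corollary}[Dimension dependence in two JSR inequalities]\label{cor:jsr}
Let $\calH,\calH'$ be nonempty families of maps of norm at most $\gamma$ on a
normed space of dimension $m\ge1$.
\begin{enumerate}[(i)]
\item For $A_1,\ldots,A_m\in\calH$,
\[
\|A_m\cdots A_1\|\le26m\,\jsr(\calH)\,\gamma^{m-1}.
\]
No constant smaller than $m$ can replace $26m$ for all norms and families.
\item If the Hausdorff distance between $\calH$ and $\calH'$ is at most $\eta>0$,
then
\[
|\jsr(\calH)-\jsr(\calH')|\le27\,\gamma^{1-1/m}\eta^{1/m}.
\]
\end{enumerate}
\end{corollary}

\section{Worst-case complexity of deflated Q-VI}

We now apply the comparison to the maps $B_\mu$, for which $m=n-1$.

\begin{theorem}[Worst-case error and iteration count]\label{thm:complexity}
Let $n\ge3$ and $0<\rho<\gamma<1$. For deflated Q-VI and $k\ge1$,
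\[
b_{n-1}(k)\le\sup\frac{\spn(e_k)}{\spn(e_0)}
\le18^{n-1}\gamma\,b_{n-1}(k-1),
\]
where the supremum is over $\class$ and all $Q_0$ with $\spn(e_0)>0$. For
$0<\delta\le1/4$,
\[
T/7\le N_{\rm def}\le\lceil8T\rceil .
\]
If, in addition, $\lfloor n/r\rfloor\ge\max\{3,\ln(1/(1-\rho))\}$, then
\[
\left\lceil\frac{T}{176e^2}\right\rceil\le N_r\le N_{\rm def}\le\lceil8T\rceil .
\]
\end{theorem}

The same estimates locate the constant in~\eqref{eq:lee}.

\begin{theorem}[Best constant in the full-error bound]\label{thm:constant}
Let $n\ge3$, $0<\rho<\gamma<1$, and $0<\varepsilon\le\gamma-\rho$. Put
$\beta:=\rho+\varepsilon$ and $\kappa:=(\gamma-\rho)/\varepsilon$, and fix
$|\calA|$. Let $C^\star$ be the least constant such that deflated Q-VI satisfies
$\|e_k\|_2\le C^\star\beta^{k-1}\|\proj e_0\|_2$ for all $k\ge1$, all $Q_0$, and
all MDPs in $\class$ with $|\calA|$ actions. Then
\[
\frac{\beta}{6n}\,\kappa^{n-2}\le C^\star\le
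\frac{13\sqrt{n|\calA|}}{(1-\gamma)\beta}\,(18\kappa)^{n-2}.
\]
The lower bound already holds for one MDP with $\bar\rho=\rho$.
\end{theorem}

For instance, certifying the rate $(\gamma+\rho)/2$ requires a constant
exponential in the number of states.

\section{Numerical illustration}

Take $n=100$, $\gamma=0.99$, $\rho=0.9$, and $\delta=0.01$. The rate $\rho$ alone
suggests $44$ iterations, while the classical contraction bound gives $459$. On
the birth chain, Proposition~\ref{prop:birth} gives
\[
\spn(e_{450})=0.99^{450}\,\Pr[Y\le98],\qquad Y\sim\mathrm{Bin}(450,1/11).
\]
The mean of $Y$ is below $41$ and its variance is below $38$, so Chebyshev's
inequality gives $\Pr[Y\le98]>0.98$. Since $0.99^{450}>0.0108$, the error still
exceeds $\delta$ after $450$ iterations, although $\bar\rho^{450}<10^{-20}$.

\section{Conclusion}

For $n\ge3$ and $\delta\le1/4$, a bound $\rho\in(0,\gamma)$ on the projected JSR
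determines the worst-case span complexity of deflated Q-VI up to absolute
constants. A substantial worst-case gain over the classical count
$L/\ln(1/\gamma)$ requires the transient $n+n/\ln(1/\rho)$ to be shorter than
that count. Preset acceleration and rank-$r$ deflation do not remove this
transient when $\lfloor n/r\rfloor\ge\max\{3,\ln(1/(1-\rho))\}$.

For smaller $\lfloor n/r\rfloor\ge3$, our bounds for preset methods differ by the
factor in Theorem~\ref{thm:lower}, and we do not claim optimality there. The
lower bound does not cover adaptive coefficients, as in Anderson acceleration.
The numerical constants have not been optimized.

\appendix

\section{Proof of the state-space reduction}

\noindent\textbf{Restatement of Lemma~\ref{lem:state}.}
The induced maps $B_\mu$ have norm at most $\gamma$ and JSR $\bar\rho$. Moreover,
$\spn(e_k)\le\gamma\|B_{\mu_{k-1}}\cdots B_{\mu_1}\|\spn(e_0)$ and
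$\|e_k\|_\infty\le\gamma\spn(e_{k-1})/(1-\gamma)$.

\begin{proof}
The matrices $P$ and $\Pi^\mu$ do not increase the span, so $\|B_\mu\|\le\gamma$.
For any policies,
\begin{align*}
A_{\mu_{k-1}}\cdots A_{\mu_0}&=\gamma P\,B_{\mu_{k-1}}\cdots B_{\mu_1}\Pi^{\mu_0},\\
B_{\mu_k}\cdots B_{\mu_0}&=\gamma\Pi^{\mu_k}A_{\mu_{k-1}}\cdots A_{\mu_0}P.
\end{align*}
Taking span operator norms and $k$th roots shows that the two families have the
same JSR. The first identity and~\eqref{eq:switching} give the span estimate.

The right side of~\eqref{eq:deflated} is unchanged when a multiple of $\one$ is
added to its argument. We may therefore assume that
$\|e_{k-1}\|_\infty=h:=\spn(e_{k-1})/2$. The contraction property of $F$ then
gives
\[
\|e_k\|_\infty\le\gamma h+\frac{\gamma}{1-\gamma}(1+\gamma)h
=\frac{2\gamma h}{1-\gamma}.\qedhere
\]
\end{proof}

\section{Proof of the birth-chain estimate}

\noindent\textbf{Restatement of Proposition~\ref{prop:birth}.}
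For the stated initialization, $\spn(e_k)=b_{n-1}(k)$, and $N_{\rm def}\ge T/7$
when $\delta\le1/4$.

\begin{proof}
Here $Q^\star=0$, and $e_k$ differs from $(\gamma P)^kQ_0$ by a multiple of
$\one$. By~\eqref{eq:birth}, this vector has entry $b_{n-s}(k)$ at $s<n$ and
entry zero at $n$. Its span is therefore
\[
b_{n-1}(k)=\gamma^k\Pr[Y\le n-2],\qquad Y\sim\mathrm{Bin}(k,1-\rho/\gamma).
\]
Suppose that this is at most $\delta$. Since $b_{n-1}(k)\ge\rho^k$, we have
$L/\ln(1/\rho)\le k$.

If $\mathbb EY\le(n-1)/2$, Markov's inequality gives
$\gamma^k\le2\delta\le\sqrt\delta$, so $k\ge T/2$. Otherwise
$k(1-\rho)\ge\mathbb EY>n/3$. Then $n\le3k$ and $n/\ln(1/\rho)\le3k$, so
$T\le7k$.
\end{proof}

\section{Proof of the polygon estimate}

\noindent\textbf{Restatement of Lemma~\ref{lem:polygon}.}
If $q\ge3$, $\deg f\le k$, and $|f|\le\delta$ on $\calG_q$, then
$|f(z)|\le\delta\exp(k(4\dist(z,\calG_q))^{q/(q+2)})$.

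\begin{proof}
Let $\psi$ map $\{|w|>1\}$ conformally onto $\C\setminus\calG_q$, with
$\psi(w)/w\to c>0$ at infinity. It extends to a homeomorphism of the closures.
The exterior Schwarz--Christoffel formula~\cite{driscoll} gives
\[
\psi'(w)=c\,(1-w^{-q})^{2/q}.
\]
The number $c$ is the logarithmic capacity of $\calG_q$. Since $\calG_q$ contains
the disk of radius $1/2$ about zero, $c\ge1/2$. Hence
$|\psi'(w)|\ge\frac12(1-1/|w|)^{2/q}$.

It suffices to consider $z=\psi(w)$ with $|w|=e^g>1$. The maximum principle for
$w^{-k}f(\psi(w))$, which is analytic at infinity, gives
$|f(z)|\le\delta e^{kg}$. The preimage of a shortest segment from $z$ to
$\calG_q$ joins $w$ to the unit circle. Therefore
\begin{align*}
\dist(z,\calG_q)&\ge\frac12\int_1^{e^g}(1-1/t)^{2/q}\,dt
=\frac12\int_0^g(e^s-1)^{2/q}e^{s(1-2/q)}\,ds\\
&\ge\frac12\int_0^gs^{2/q}\,ds\ge\frac14g^{(q+2)/q}.
\end{align*}
Solving for $g$ proves the claim.
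\end{proof}

\section{Proof of the lower bound for preset methods}

\noindent\textbf{Restatement of Theorem~\ref{thm:lower}.}
Let $q=\lfloor n/r\rfloor\ge3$ and $\delta\le1/4$. If a preset method of rank $r$
satisfies~\eqref{eq:accuracy} at step $k$ on one-action MDPs, then
$k\ge(1-\rho)^{2/q}T/176$.

\begin{proof}
We use one-action MDPs with zero rewards, so $F(Q)=\gamma PQ$ and $Q^\star=0$.
Define $p_0:=1$ and
\[
p_{i+1}(z):=\sum_{j=0}^i(g_{ij}+h_{ij}z)p_j(z).
\]
The polynomial $p:=p_k$ does not depend on the MDP, has degree at most $k$, and
satisfies $p(1)=1$. Since $W$ is invariant, induction gives
$e_k\in p(\gamma P)e_0+W$. Thus, on every such MDP in the class,
\begin{equation}\label{eq:quotient}
\min_{w\in W}\spn\bigl(p(\gamma P)x+w\bigr)\le\delta\spn(x),\qquad x\in\R^n.
\end{equation}
Minimizing over the coset of $x$ shows that $p(\gamma P)$ has norm at most
$\delta$ on $\R^n/W$ with the quotient span norm.

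\medskip\noindent\emph{Step 1: cyclic chains.}
Let $\omega=e^{2\pi\mathrm i/q}$, and write a given $\zeta\in\calG_q$ as a convex
combination $\sum_{j=0}^{q-1}\alpha_j\omega^j$. Let $Z$ be a permutation matrix
with $r$ cycles of length $q$ and $n-rq$ fixed points. Set
\[
P:=\frac\rho\gamma\sum_{j=0}^{q-1}\alpha_jZ^j
+\Bigl(1-\frac\rho\gamma\Bigr)\frac{\one\one^\top}{n}.
\]
This matrix is stochastic and $\spn(\gamma Px)\le\rho\spn(x)$, so the MDP belongs
to the class.

The $\omega$-eigenspace of $Z$ has complex dimension $r$ and consists of zero-sum
vectors. The matrix $\gamma P$ acts on it as multiplication by $\rho\zeta$. The
complexification of $W$ has dimension at most $r$ and contains $\one$, so it does
not contain this whole eigenspace. Hence $\rho\zeta$ is an eigenvalue of the map
induced on $\R^n/W$. Since the spectral radius is at most the norm,
\begin{equation}\label{eq:small}
|p(\rho\zeta)|\le\delta\qquad\text{for every }\zeta\in\calG_q.
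\end{equation}

\medskip\noindent\emph{Step 2: birth chains.}
Consider the birth chain with parameter $\sigma\in\{0,\rho\}$. The space
$W_0:=\{w\in W:w(n)=0\}$ has dimension at most $r-1$. By~\eqref{eq:birth}, it is
invariant under the nilpotent map $U$. Thus $U^{r-1}W_0=\{0\}$, and
$w(r)=(U^{r-1}w)(1)=0$ for $w\in W_0$. It follows that $w(r)=w(n)$ for every
$w\in W$. Inequality~\eqref{eq:quotient} now yields
\[
|(p(\gamma P)x)(r)|\le\delta\spn(x)\qquad\text{whenever }x(n)=0.
\]
Write $p(z)=\sum_ja_j(z-\sigma)^j$, and put
$\theta:=(\gamma-\sigma)/(1-\sigma)\in(0,1)$. For an integer $0\le J\le n-r-1$,
take $x(r+j)=\theta^{J-j}$ for $0\le j\le J$, with all other entries zero. Then
$\spn(x)=1$, and~\eqref{eq:birth} gives
$(p(\gamma P)x)(r)=\theta^J\sum_{j\le J}a_j(1-\sigma)^j$. Therefore
\begin{equation}\label{eq:taylor}
\Bigl|\sum_{j\le J}a_j(1-\sigma)^j\Bigr|\le\delta\theta^{-J}.
\end{equation}

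\medskip\noindent\emph{Step 3: the case $\rho\ge1/2$.}
Take $\sigma=\rho$, and let $J$ be the largest integer in $[0,n-r-1]$ with
$\theta^J\ge2\delta$. From~\eqref{eq:taylor} and $p(1)=1$,
\[
\sum_{j>J}a_j(1-\rho)^j\ge\frac12.
\]
On the circle $|z-\rho|=e(1-\rho)$, we have
$\dist(z/\rho,\calG_q)\le2e(1-\rho)$, because $1\in\calG_q$. By~\eqref{eq:small}
and Lemma~\ref{lem:polygon}, $|p(z)|\le\delta e^{kG}$ on this circle, where
\[
G:=\bigl(8e(1-\rho)\bigr)^{q/(q+2)}\le22(1-\rho)^{1-2/q}.
\]
Cauchy's estimate gives $|a_j|(1-\rho)^j\le\delta e^{kG-j}$. Summing over $j>J$,
we obtain $1/2\le\delta e^{kG-J}/(e-1)$. Since $\ln(2/(e-1))<0.16$ and
$L\ge\ln4$,
\[
kG\ge L+J-0.16\ge\frac{L+J+1}{2}.
\]

If $J=n-r-1$, then $L+J+1\ge(n+L)/2$, because $r\le n/3$. Otherwise
$\theta^{J+1}<2\delta\le\sqrt\delta$. Using
$\ln(1/\theta)\le(1-\theta)/\theta$, we get $J+1\ge L\theta/(2(1-\theta))$, and
hence
\[
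L+J+1\ge\frac{L}{2(1-\theta)}=\frac{L(1-\rho)}{2(1-\gamma)}.
\]
In both cases,
\[
kG\ge\frac{1-\rho}{4}\min\left\{\frac{n+L}{1-\rho},\frac{L}{1-\gamma}\right\}
\ge\frac{(1-\rho)T}{8},
\]
where the last step uses $\ln(1/t)\ge1-t$ and $n\le(n+L)/(1-\rho)$. The upper
bound on $G$ gives the claim.

\medskip\noindent\emph{Step 4: the case $\rho<1/2$.}
If $k\le n-r-1$, apply~\eqref{eq:taylor} with $\sigma=0$ and $J=k$. It gives
$\gamma^k\le\delta$, so $k\ge T$.

Otherwise $k\ge n-r\ge2n/3$. By~\eqref{eq:small}, $|p|\le\delta$ on the circle
$|z|=\rho/2$. The maximum principle for $z^{-k}p(z)$ outside this circle gives
$1=p(1)\le\delta(2/\rho)^k\le\delta\rho^{-2k}$. Thus $L/\ln(1/\rho)\le2k$, and
\[
T\le n\Bigl(1+\frac1{\ln2}\Bigr)+2k\le6k.\qedhere
\]
\end{proof}

\section{Proof of the selection of scales}

\noindent\textbf{Restatement of Lemma~\ref{lem:scales}.}
There are $\ell\le m$ scales with $t_{i+1}\ge9t_i$ such that
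$\nu_i\le\|\cdot\|\le9^\ell\nu_\ell$, and every $x$ has an optimal splitting at
$t_i$ with $\|u\|\le2\cdot9^{i-1}\nu_{i-1}(x)$.

\begin{proof}
The definition gives $K_t(x)\le\min\{\|x\|,t\|x\|_*\}$ and
\begin{equation}\label{eq:monotone}
K_s\le K_t\le(t/s)K_s,\qquad 0<s\le t.
\end{equation}
In particular, $K_t(x)$ is jointly continuous in $(t,x)$. Also $K_1=\|\cdot\|$,
because $\|\cdot\|\le\|\cdot\|_*$. If $x=u+v$ is an optimal splitting at $t$, then
\begin{equation}\label{eq:splitting}
K_t(u)=\|u\|,\qquad K_s(u)\le2K_s(x)\quad(0<s\le t).
\end{equation}
The first statement follows from $\|u\|+t\|v\|_*=K_t(x)\le K_t(u)+t\|v\|_*$. The
second follows from $K_s(u)\le K_s(x)+s\|v\|_*$ and
$s\|v\|_*\le(s/t)K_t(x)\le K_s(x)$.

\medskip\noindent\emph{Construction.}
Suppose that $t_1,\ldots,t_i$ have been chosen, starting from $i=0$. Define
\[
E_i:=\bigl\{(t,u):0<t\le1,\ \|u\|=K_t(u)=1,\ \nu_i(u)\le9^{-i}\bigr\}.
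\]
This set is compact, since $1\le t\|u\|_*$ keeps $t$ away from zero. The set
$E_0$ is nonempty, because $K_1=\|\cdot\|$. If $E_i$ is empty, stop and set
$\ell=i$. Otherwise choose $(t_{i+1},u_{i+1})\in E_i$ with the least first
coordinate.

For $i<j$, we have $9^{1-i}K_{t_i}(u_j)\le\nu_{j-1}(u_j)\le9^{1-j}$, so
\begin{equation}\label{eq:decay}
K_{t_i}(u_j)\le9^{i-j}.
\end{equation}
Since $K_{t_{i+1}}(u_{i+1})=1$, inequalities~\eqref{eq:monotone}
and~\eqref{eq:decay} force $t_{i+1}\ge9t_i$. Hence the construction stops.

\medskip\noindent\emph{Number of scales.}
By the Hahn--Banach theorem, there are linear functionals $f_i$ with
$f_i(u_i)=1$ and $|f_i|\le K_{t_i}$. Then $|f_i(u_j)|\le1$ for $j<i$, and
$|f_i(u_j)|\le9^{i-j}$ for $j>i$ by~\eqref{eq:decay}. The $\ell\times\ell$ matrix
\[
H_{ij}:=3^{j-i}f_i(u_j)
\]
therefore has unit diagonal and satisfies $|H_{ij}|\le3^{-|i-j|}$. Each
off-diagonal absolute row sum is strictly less than $2\sum_{h\ge1}3^{-h}=1$, so
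$H$ is invertible. Thus $u_1,\ldots,u_\ell$ are linearly independent, and
$\ell\le m$.

\medskip\noindent\emph{Properties (i) and (ii).}
The bound $\nu_i\le\|\cdot\|$ is immediate. Since $E_\ell$ contains no pair
$(1,u)$, every unit vector satisfies $\nu_\ell(u)>9^{-\ell}$. This proves (i).

For (ii), put $t_0=0$, take $t\in(t_{i-1},t_i)$, and let $x=u+v$ be an optimal
splitting at $t$. If $u\ne0$, the minimality of $t_i$ gives
$(t,u/\|u\|)\notin E_{i-1}$. Together with~\eqref{eq:splitting}, this yields
\[
\|u\|\le9^{i-1}\nu_{i-1}(u)\le2\cdot9^{i-1}\nu_{i-1}(x).
\]
The same bound holds if $u=0$. Now let $t\uparrow t_i$ along a sequence on which
the bounded vectors $u$ converge. By continuity, the limit is an optimal
splitting at $t_i$ with the required bound.
\end{proof}

\section{Proof of the Jordan-block comparison}

\noindent\textbf{Restatement of Theorem~\ref{thm:comparison}.}
A family in dimension $m$ with norms at most $\gamma$ and JSR at most
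$\rho\le\gamma$ satisfies~\eqref{eq:long},~\eqref{eq:short},
and~\eqref{eq:geometric}.

\begin{proof}
By scaling, assume $\gamma=1$. The case $\rho=1$ is trivial. Otherwise fix
$\lambda\in(\rho,1)$ and define the Rota--Strang norm
\[
\|x\|_*:=\sup_{k\ge0}\ \sup_{A_1,\ldots,A_k\in\calH}
\lambda^{-k}\|A_k\cdots A_1x\|.
\]
It is finite, dominates $\|\cdot\|$, and satisfies $\|Ax\|_*\le\lambda\|x\|_*$ for
$A\in\calH$. Apply Lemma~\ref{lem:scales} to these two norms. It suffices to
prove~\eqref{eq:long} and~\eqref{eq:short} with $\lambda$ in place of $\rho$,
since we may then let $\lambda\downarrow\rho$.

\medskip\noindent\emph{Products of arbitrary length.}
For $A\in\calH$ and the splitting in Lemma~\ref{lem:scales}(ii) at $t_j$,
\begin{align*}
K_{t_j}(Ax)&\le\|u\|+\lambda t_j\|v\|_*
=\lambda K_{t_j}(x)+(1-\lambda)\|u\|\\
&\le\lambda K_{t_j}(x)+2(1-\lambda)9^{j-1}\nu_{j-1}(x).
\end{align*}
Multiplying by $9^{1-j}$ and maximizing over $j\le i$ gives
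\[
\nu_i(Ax)\le\lambda\nu_i(x)+2(1-\lambda)\nu_{i-1}(x),\qquad1\le i\le\ell.
\]
Since $\nu_0=0$ and $\nu_i(x)\le\|x\|$, induction on $k$ and Pascal's identity
yield
\[
\nu_i(A_k\cdots A_1x)\le\|x\|\sum_{j=0}^{i-1}\binom kj
\bigl(2(1-\lambda)\bigr)^j\lambda^{k-j}.
\]
Taking $i=\ell\le m$ and using Lemma~\ref{lem:scales}(i) proves~\eqref{eq:long}.
For $j<m$, we have $(2(\gamma-\rho))^j\le M^{m-1}\varepsilon^j$. The binomial
theorem then gives~\eqref{eq:geometric}.

\medskip\noindent\emph{Products of length $m$.}
Let $\|y_0\|\le1$, and put $D:=1+18\lambda$. We construct vectors $y_i$,
$0\le i<\ell$, with
\begin{equation}\label{eq:levels}
\|y_i\|\le D^i,\qquad t_{i+1}\|y_i\|_*\le D^i.
\end{equation}
At $t_1$, the splitting in Lemma~\ref{lem:scales}(ii) has $u=0$. Hence
$t_1\|y_0\|_*=K_{t_1}(y_0)\le1$, which is the case $i=0$.

Given $y_{i-1}$ with $1\le i\le\ell$, put $x:=A_iy_{i-1}$. Then
$\|x\|\le D^{i-1}$. Since $t_j\le9^{j-i}t_i$ for $j\le i$,
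\[
\nu_i(x)\le9^{1-i}t_i\|x\|_*\le9^{1-i}\lambda D^{i-1}.
\]
If $i<\ell$, write $x=z_i+y_i$ using the splitting in
Lemma~\ref{lem:scales}(ii) at $t_{i+1}$. Then
\[
\|z_i\|\le18\lambda D^{i-1},\qquad\|y_i\|\le\|x\|+\|z_i\|\le D^i,\qquad
t_{i+1}\|y_i\|_*\le K_{t_{i+1}}(x)\le D^{i-1},
\]
so~\eqref{eq:levels} holds. If $i=\ell$, put $z_\ell:=x$. By
Lemma~\ref{lem:scales}(i), $\|z_\ell\|\le9\lambda D^{\ell-1}$.

By construction,
$A_\ell\cdots A_1y_0=\sum_{i=1}^\ell A_\ell\cdots A_{i+1}z_i$. All factors have
norm at most one and $\ell\le m$, so
\[
\|A_m\cdots A_1y_0\|\le\sum_{i=1}^\ell18\lambda D^{i-1}=D^\ell-1\le D^m-1.\qedhere
\]
\end{proof}

\section{Proof of the two JSR inequalities}

\noindent\textbf{Restatement of Corollary~\ref{cor:jsr}.}
The best constant in (i) lies in $[m,26m]$, and the H\"older estimate (ii) holds
with constant $27$.

\begin{proof}
Scale so that $\gamma=1$, and put $\rho:=\jsr(\calH)$.

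(i) By~\eqref{eq:short}, the product has norm at most
$\min\{1,e^{18m\rho}-1\}$. Convexity gives $e^x-1\le x/\ln2$ on $[0,\ln2]$, so
this minimum is at most $18m\rho/\ln2\le26m\rho$. Conversely, the Jordan block
with diagonal $\rho$ and superdiagonal $1-\rho$ has sup norm at most one. Its
$m$th power has norm $b_m(m)=1-(1-\rho)^m$, and the ratio of this to $\rho$ tends
to $m$ as $\rho\downarrow0$.

(ii) Put $\varepsilon:=18\eta^{1/m}$. Both radii lie in $[0,1]$, so we may assume
$\varepsilon\le2$. By~\eqref{eq:geometric} with $M=2/\varepsilon$, the
Rota--Strang norm of $\calH$ at level $\lambda=\rho+\varepsilon$ satisfies
$\|x\|\le\|x\|_*\le c\|x\|$, where $c:=9(18/\varepsilon)^{m-1}$. Every
$A'\in\calH'$ therefore satisfies
\[
\|A'\|_*\le\rho+\varepsilon+c\eta=\rho+27\eta^{1/m}.
\]
This bounds $\jsr(\calH')$. Exchanging the two families completes the proof.
\end{proof}

\section{Proof of the worst-case error and iteration bounds}

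\noindent\textbf{Restatement of Theorem~\ref{thm:complexity}.}
The worst-case span ratio lies between $b_{n-1}(k)$ and
$18^{n-1}\gamma b_{n-1}(k-1)$, and $T/7\le N_{\rm def}\le\lceil8T\rceil$. Under
the stated condition on $r$, also $\lceil T/(176e^2)\rceil\le N_r\le N_{\rm def}$.

\begin{proof}
Proposition~\ref{prop:birth} gives both lower bounds for deflated Q-VI. The upper
bound on the span ratio follows from Lemma~\ref{lem:state} and~\eqref{eq:long}
with $m=n-1$.

For the iteration count, use~\eqref{eq:geometric} with
$\varepsilon=\sqrt\rho-\rho$ and $M=4/\sqrt\rho$. This choice is admissible
because $2(\gamma-\rho)\le2(1-\rho)\le4(1-\sqrt\rho)=M\varepsilon$. Together with
Lemma~\ref{lem:state}, it gives
\[
\spn(e_k)\le\min\bigl\{\gamma^k,\ 36^{n-1}\rho^{(k-n+1)/2}\bigr\}\spn(e_0),
\qquad k\ge1.
\]
Since $2\ln36<8$, the minimum is at most $\delta$ as soon as
\[
k\ge\min\left\{\frac{L}{\ln(1/\gamma)},\ n+\frac{8n+2L}{\ln(1/\rho)}\right\}.
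\]
The right side is at most $8T$.

Finally, deflated Q-VI is a preset method of every rank $r\ge1$, so
$N_r\le N_{\rm def}$. If $q=\lfloor n/r\rfloor\ge\ln(1/(1-\rho))$, then
$(1-\rho)^{2/q}\ge e^{-2}$. Theorem~\ref{thm:lower} gives the remaining bound,
since $N_r$ is an integer.
\end{proof}

\section{Proof of the bounds on the best constant}

\noindent\textbf{Restatement of Theorem~\ref{thm:constant}.}
For $n\ge3$ and $0<\varepsilon\le\gamma-\rho$,
\[
\frac{\beta}{6n}\kappa^{n-2}\le C^\star\le
\frac{13\sqrt{n|\calA|}}{(1-\gamma)\beta}(18\kappa)^{n-2}.
\]

\begin{proof}
Lemma~\ref{lem:state} and~\eqref{eq:geometric} with $M=2\kappa$ give
\[
\spn(e_i)\le9(18\kappa)^{n-2}\beta^{i-1}\spn(e_0)
\]
for $i\ge1$. This also holds for $i=0$, since $\kappa\ge1>\beta$. Combine it with
\[
\|e_k\|_2\le\frac{\sqrt{n|\calA|}}{1-\gamma}\spn(e_{k-1}),\qquad
\spn(e_0)\le\sqrt2\|\proj e_0\|_2.
\]
The upper bound follows because $9\sqrt2<13$.

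For the lower bound, take the birth chain with parameter $\rho$ and $|\calA|$
identical actions. Let $Q_0$ be the indicator of one state-action pair at state
$n-1$. Then $\|\proj e_0\|_2\le1$, and $\max_aQ_0(\cdot,a)$ is the indicator of
state $n-1$. Put $j:=n-2\ge1$ and $\xi:=\varepsilon/\beta\in(0,1)$. Comparing
states $1$ and $n$ by~\eqref{eq:birth}, we obtain, for $k\ge j$,
\[
\sqrt2\|e_k\|_2\ge\spn(e_k)\ge\binom kj(\gamma-\rho)^j\rho^{k-j}
=\kappa^j\beta^k\phi_k,\qquad\phi_k:=\binom kj\xi^j(1-\xi)^{k-j}.
\]
Let $\tau$ be the time of success number $j+1$ in independent trials with success
probability $\xi$. Then $\Pr[\tau=k+1]=\xi\phi_k$ and $\mathbb E\tau=(j+1)/\xi$.
By Markov's inequality, at least half of its mass lies on the positive integers
not exceeding $2(j+1)/\xi$. Hence $\phi_k\ge1/(4(j+1))$ for some $k\ge j$. For
this $k$,
\[
C^\star\ge\frac{\|e_k\|_2}{\beta^{k-1}}
\ge\frac{\beta\kappa^{n-2}}{4\sqrt2\,(n-1)}\ge\frac{\beta\kappa^{n-2}}{6n}.\qedhere
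\]
\end{proof}

\end{document}
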